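# Multi-Criteria Diverse Plan Selection via Heap Rounding: Quality 1 − 1/e − ε at a Quarter of the Minimum Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse plan selection asks for $k$ out of $n$ candidate plans that are both good and mutually distant. For metric distances and monotone submodular quality, beam search approximates a weighted sum of quality and total distance within $1/2$. When the minimum distance must be protected, threshold greedy search retains half of the quality. In this work, we show that the best possible quality factor is compatible with a constant factor on the minimum distance. We give a randomized algorithm that runs in time $n^{O(\varepsilon^{-3})}$ and returns a list of selections. With high probability, for every set $O$ of $k$ plans, a single selection in the list retains (1) a $1-1/e-\varepsilon$ fraction of the quality of $O$; (2) a $1/2-\varepsilon$ fraction of its total distance, or $1-\varepsilon$ for negative-type metrics such as the stability distance; and (3) a quarter of its minimum distance. The main tool is a rounding scheme that removes all conflicts without any loss in expected submodular value, provided that every two-hop neighborhood has fractional weight below one. Whether the quarter can be raised to a half remains open.

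## 1 Introduction

Two-stage diverse planners generate a large pool of plans and then select a few to present to the user (Vadlamudi and Kambhampati 2016; Katz and Sohrabi 2020). The selection serves several purposes. It should have high quality, for example by covering many user preferences. It should be spread out on average. It should also contain no two plans that are nearly the same.

Zhong, Shati, and Cohen (2024) model this stage as maximizing a weighted sum of one quality function and one diversity function. Their Theorem 2 shows that beam search is a $1/2$-approximation for monotone submodular quality plus the sum of distances. With the minimum distance in place of the sum, their bound is $1/4$. Later work obtains half of the quality together with half of the minimum distance (Fahrbach et al. 2024). Quality alone can be approximated within $1-1/e$, but we know of no earlier polynomial-time algorithm for general metrics that approaches this factor while keeping any constant fraction of the minimum distance. We make the following contributions:

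- We give a sufficient condition for Shearer's (1985) criterion in the Lovász local lemma: every two-hop neighborhood has weight below one. Under this condition, with some slack, a simple search rounds a fractional selection to a conflict-free one at least as well as independent rounding, up to a small sampling error.
- For metric distances and monotone submodular quality, we obtain the factors $1-1/e-\varepsilon$ on quality, $1/2-\varepsilon$ on the sum of distances, and $1/4$ on the minimum distance, in randomized polynomial time for fixed $\varepsilon$. All three hold for the same selection, against any reference set. For the stability distance, the second factor is $1-\varepsilon$.
- We derive guarantees for the weighted objectives. The best selection found is never worse than a $1/2$-approximation, and the bound is strictly better when quality carries enough of the optimum.

The worst-case ratio $1/2$ for the weighted objectives cannot be improved in general metrics under standard assumptions. Our improvement therefore concerns the factors on the individual criteria.

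## 2 Background

Let $\Pi$ be a pool of $n$ plans and let $2\le k\le n$. For a vector $x$ and a set $A$, we write $x(A)=\sum_{v\in A}x_v$ and $x^A=\prod_{v\in A}x_v$. For a set function $\phi$, we write $\phi(v\mid X)=\phi(X\cup\{v\})-\phi(X)$. The *multilinear extension* $F(x)$ of $\phi$ is its expected value on a set containing each $v$ independently with probability $x_v$.

### 2.1 Diverse Subset Selection

Borodin et al. (2017) showed that greedy search is a $1/2$-approximation for monotone submodular quality plus the sum of distances. They also showed that this is optimal if planted cliques are hard to find. Cevallos, Eisenbrand, and Zenklusen (2016, 2017) obtained better factors for negative-type distances, and Abboud et al. (2022) did so for all metrics in quasi-polynomial time. None of these results controls the minimum distance.

The minimum distance alone is NP-hard to approximate beyond $1/2$ (Ravi, Rosenkrantz, and Tayi 1994). Dasgupta, Kumar, and Ravi (2013) combined it with submodular quality at ratio $1/4$. The GIST algorithm of Fahrbach et al. (2024), which is closest to our work, raised this to $1/2-\varepsilon$ for selections of at most $k$ items.

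Our relaxation builds on the ball LP of Addanki et al. (2022). Mestre, Trinh, and Wirth (2026) use the same two-hop consequence of this LP as we do, also at a quarter of the target distance. They apply it to group quotas, with an augmenting procedure that is exponential in $k$.

### 2.2 Independence Polynomials and Heaps

In a graph $G=(V,E)$, let $N[v]$ be the closed neighborhood of $v$. Let $N[A]=\bigcup_{v\in A}N[v]$ and $N^2[v]=N[N[v]]$. For weights $y\ge0$ and $U\subseteq V$, define
$$Z(U)=\sum_{I\subseteq U\text{ independent}}(-1)^{|I|}y^I .$$
Splitting the sum according to whether $v\in I$ gives
$$Z(U)=Z(U\setminus\{v\})-y_vZ(U\setminus N[v])\qquad(v\in U).\tag{1}$$
*Shearer's criterion* requires $Z(U)>0$ for all $U$. When it holds, there is a random independent set that contains each independent $I$ with probability exactly $y^I$ (Shearer 1985; Scott and Sokal 2005).

A *heap* is a word over $V$, considered up to swaps of consecutive letters that are distinct and non-adjacent (Cartier and Foata 1969; Viennot 1986). The set $\mathrm{top}(\omega)$ consists of the letters $v$ of $\omega$ whose last occurrence is followed by no letter of $N[v]$. It is independent and is unchanged by swaps. The relation between random heaps and $Z$ is classical; see Kolipaka and Szegedy (2011) and Abbes and Mairesse (2015).

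## 3 Multi-Criteria Framework for Plan Selection

Rather than fixing weights in advance, we compare a selection $S$ with a reference set $O$ on every criterion separately. Both sets have exactly $k$ plans. Such a guarantee applies to all non-negative weightings at once. All numerical inputs are rational.

### 3.1 Diversity Functions

The distance $d$ is a metric on $\Pi$, where we allow distinct plans at distance zero. Let $d(v,A)=\sum_{u\in A}d(v,u)$. Over unordered pairs of distinct plans, define
$$h_{min}(S)=\min_{\{u,v\}\subseteq S}d(u,v),\qquad h_{sum}(S)=\sum_{\{u,v\}\subseteq S}d(u,v).$$

The metric has *negative type* if $\sum_{u,v}z_uz_vd(u,v)\le0$ whenever $\sum_vz_v=0$. The stability distance, which is the Jaccard distance between action sets, has this property. Indeed, it is the probability that two action sets have different first elements in a random ordering of the actions (Broder 1997). It is therefore an average of 0/1 distances given by partitions, each of which has negative type.

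We set $\theta=1$ if $d$ has negative type and $\theta=1/2$ otherwise.

### 3.2 Quality Functions

Throughout, $g$ is a non-negative monotone submodular function given by a value oracle. We also track the two quality functions of Zhong, Shati, and Cohen (2024). For a score $c:\Pi\to[0,1]$, these are
$$g_{sum}(S)=\sum_{v\in S}c(v),\qquad g_{min}(S)=\min_{v\in S}c(v).$$

## 4 Efficient Approximation Algorithms

Section 4.1 reviews what greedy search achieves. Section 4.2 presents our algorithm, and Section 4.3 states its guarantees, which Table 1 compares with earlier ones. All proofs appear in the appendix.

| Criteria | $g$ | $h_{sum}$ | $h_{min}$ | Bound applies to | Origin |
|---|---|---|---|---|---|
| (1) | $1/2$ | $1/2$ | none | weighted sum | Borodin et al.; Zhong et al. |
| (2)* | $1-1/e-\varepsilon$ | $1-4/k-\varepsilon$ | none | weighted sum | Cevallos et al. (2017) |
| (3) | $1/4$ | none | $1/4$ | weighted sum | Dasgupta et al.; Zhong et al. |
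| (4) | $1/2$ | none | $1/2$ | each criterion | Fahrbach et al. (Proposition 1) |
| (5) | $1-1/e-\varepsilon$ | $1/2-\varepsilon$ | $1/4$ | each criterion | **Theorem 2** |
| (6)* | $1-1/e-\varepsilon$ | $1-\varepsilon$ | $1/4$ | each criterion | **Theorem 2** |

Table 1: Polynomial-time approximation factors, for fixed $\varepsilon$. Starred rows require negative type.

### 4.1 Greedy Search for Diverse Plan Selection

Given a threshold $r$, *threshold greedy search* repeatedly adds a plan of largest marginal quality among the unselected plans at distance at least $r$ from all selected ones. The following is the argument of Fahrbach et al. (2024), restated for exactly $k$ plans.

**Proposition 1.** *For any set $O$ of $k$ plans, threshold greedy search with $r=h_{min}(O)/2$ finds $k$ plans $S$ with $h_{min}(S)\ge r$ and $g(S)\ge g(O)/2$. If $g=g_{sum}$, then $g_{sum}(S)\ge g_{sum}(O)$ and $g_{min}(S)\ge g_{min}(O)$.*

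Greedy search therefore suffices when $h_{min}$ is paired only with $g_{sum}$ or $g_{min}$. For submodular quality, however, lowering the threshold does not improve the factor $1/2$.

To see this, take plans $a,a',b$ with $d(a,a')=0$ and the other distances equal to one. Let $a$ and $b$ cover one preference and $a'$ another, and let $g$ count the covered preferences. For any $r\in(0,1]$, greedy search may choose $a$ and is then forced to choose $b$. The set $\{a',b\}$ has twice the quality and minimum distance one. Disjoint copies give the same gap for every even $k$.

### 4.2 Heap Rounding for Diverse Plan Selection

We first compute a fractional selection and then round it in a graph whose edges join plans that are too close. Algorithm 1 performs the rounding. Adding a plan hides its neighbors instead of deleting them, and they can reappear when the addition is undone.

**Algorithm 1: Heap Rounding**

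**Input:** A graph $G=(V,E)$, weights $y\in[0,1]^V$
**Parameter:** Slack $\delta$
**Output:** An independent set of $G$

1. Let $M=1+\lceil 2|V|\,y(V)/\delta^2\rceil$. Draw $t$ uniformly from $\{0,\dots,M-1\}$. Let $\omega$ be the empty word.
2. Repeat $t$ times: draw $v\in V$ uniformly and perform one of the following.
   - With probability $y_v/2$, append $v$ to $\omega$.
   - With probability $1/2$, delete the last occurrence of $v$ if $v\in\mathrm{top}(\omega)$.
   - With the remaining probability, do nothing.
3. Return $\mathrm{top}(\omega)$.

To define the fractional problem, fix $\varepsilon\in(0,1/2]$, and set $\delta=\varepsilon/10$ and $q=\lceil200/\delta^3\rceil$. As is usual in submodular rounding (Kulik, Shachnai, and Tamir 2009), we enumerate a few heavy elements. For $k>3q$, a *guess* is a tuple $(r,\tau,\Gamma_g,\Gamma_c,\Gamma_h,T,z)$. It is *correct* for $O$ if the following hold:

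- $r=h_{min}(O)/4$ and $\tau=g_{min}(O)$.
- $g(O)$, $g_{sum}(O)$ and $h_{sum}(O)$ lie in $[\Gamma,(1+\delta)\Gamma]$ for $\Gamma=\Gamma_g,\Gamma_c,\Gamma_h$, respectively.
- $T$ is the union of $q$ plans of $O$ with the largest $c(o)$ and $q$ plans of $O$ with the largest $d(o,O)$.
- $z\in O\setminus T$.

Each of the three estimated values lies in $[a,k^2a]$ for some $a$ of the form $g(\{v\})$, $c(v)$ or $d(u,v)$. Geometric grids with ratio $1+\delta$ therefore give $n^{O(q)}$ guesses that include a correct one for every $O$.

For a given guess, let $k'=k-|T|$. Let $V$ consist of the plans $v\notin T$ that are at distance at least $r$ from every plan of $T$ and satisfy
$$\tau\le c(v)\le\frac{2\Gamma_c}{q},\qquad d(v,T)\le\frac{4\Gamma_h}{q},\qquad d(v,z)\le\frac{8\Gamma_h}{qk}.\tag{2}$$
The graph $G$ joins distinct $u,v\in V$ when $d(u,v)<r$. Define
$$\ell(x)=h_{sum}(T)+\sum_{v\in V}x_vd(v,T),\qquad Q(x)=\ell(x)+\frac12\sum_{u,v\in V}x_ux_vd(u,v).$$

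Let $K$ be the set of $x\in[0,1]^V$ that satisfy
$$x(V)=k',\qquad x(N^2[v])\le1\ \ (v\in V),\qquad g_{sum}(T)+\sum_vc(v)x_v\ge\Gamma_c,\tag{3}$$
together with one of the following diversity constraints:
$$Q(x)\ge\Gamma_h\qquad\text{if }\theta=1,\tag{4}$$
$$\ell(x)+k'\sum_vx_vd(u,v)\ge\Gamma_h\ \ (u\in V)\qquad\text{if }\theta=1/2.\tag{5}$$
Constraint (4) is the concave relaxation of Cevallos, Eisenbrand, and Zenklusen (2016). Finally, let $\phi(X)=\min\{g(T\cup X),\Gamma_g\}$ for $X\subseteq V$. This function is monotone and submodular.

**Algorithm 2: Multi-Criteria Plan Selection**

**Input:** $\Pi$, $d$, $c$, $g$
**Parameter:** Cardinality $k$, accuracy $\varepsilon$
**Output:** A list of sets of $k$ plans

1. If $k\le3q$, return all subsets of size $k$.
2. For every guess with $K\ne\emptyset$, repeat $\lceil2(k+1)\ln n/\delta\rceil$ times:
   - Compute $x\in K$ by continuous greedy for $\phi$ (Lemma 2).
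   - Run Algorithm 1 on $G$ with $y=(1-\delta)x$. Let $S$ be the union of its output and $T$.
   - While $|S|<k$ and it is possible, add a new plan of $\Pi$ that has score at least $\tau$ and is at distance at least $r$ from every plan of $S$.
   - If $|S|=k$, add $S$ to the list.
3. Return the list.

### 4.3 Approximation Guarantees for Heap Rounding

The analysis rests on Lemma 1, which derives Shearer's criterion from the two-hop constraints in (3). It needs no bound on the degrees.

**Lemma 1.** *Let $y\ge0$ satisfy $y(N^2[v])<1$ for every vertex $v$ of a finite graph. Then, for all $A\subseteq U\subseteq V$, we have $Z(U)>0$ and*
$$Z(U)\ge\bigl(1-y(U\cap N[A])\bigr)\,Z(U\setminus A).$$

Shearer's distribution therefore exists. Theorem 1 shows that it is as good as independent rounding and that Algorithm 1 approximately samples it. The proof of part (b) follows the submodular dominance argument of Qiu and Singla (2022).

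**Theorem 1.** *Let $0<\delta<1$, and let $y\ge0$ satisfy $y(N^2[v])\le1-\delta$ for all $v$. There is a random independent set $R$ with the following properties.*

*(a) $\Pr[I\subseteq R]=y^I$ for every independent set $I$.*

*(b) $\mathbb E\,\phi(R)\ge F(y)$ for every submodular $\phi$ with multilinear extension $F$.*

*(c) The output of Algorithm 1 is within total variation distance $\delta$ of $R$.*

For rows (5) and (6) of Table 1, it follows from Theorem 2 that a single selection attains all the factors.

**Theorem 2.** *Let $d$ be a metric, let $g$ be non-negative, monotone and submodular, and let $\varepsilon\in(0,1/2]$. Algorithm 2 runs in time $n^{O(\varepsilon^{-3})}$ times a polynomial in the input length. With probability at least $1-1/n$, for every set $O$ of $k$ plans, its list contains a set $S$ of $k$ plans such that*
$$g(S)\ge(1-1/e-\varepsilon)\,g(O),\qquad h_{sum}(S)\ge(\theta-\varepsilon)\,h_{sum}(O),\qquad h_{min}(S)\ge\tfrac14h_{min}(O),$$
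$$g_{sum}(S)\ge(1-\varepsilon)\,g_{sum}(O),\qquad g_{min}(S)\ge g_{min}(O).$$

The constant $1-1/e$ is best possible even when all distances are equal, by the hardness of maximum coverage (Feige 1998). The constant $\theta=1/2$ is best possible under the planted clique assumption. The bounds that do not involve $h_{min}$ use standard ingredients. The contribution of Theorem 2 is that they survive a separation requirement on every pair of plans.

For the weighted objectives, we extend the list by two kinds of solution. One is the $1/2$-approximation of Borodin et al. (2017) for $\alpha g+\beta h_{sum}$. The other consists of the size-$k$ outputs of threshold greedy search for all thresholds $d(u,v)/2$.

**Corollary 1.** *Let $\alpha,\beta\ge0$, and let $S$ be the best set in the extended list for the objective $f$. With probability at least $1-1/n$, the following hold for every set $O$ of $k$ plans.*

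*(a) If $f=\alpha g+\beta h_{sum}$, then*
$$f(S)\ge\max\bigl\{\tfrac12f(O),\ (1-1/e-\varepsilon)\alpha g(O)+(\theta-\varepsilon)\beta h_{sum}(O)\bigr\}.$$

*(b) If $f=\alpha g+\beta h_{min}$, then*
$$f(S)\ge\max\bigl\{\tfrac12f(O),\ (1-1/e-\varepsilon)\alpha g(O)+\tfrac14\beta h_{min}(O)\bigr\}.$$

For small $\varepsilon$, the ratio in (b) exceeds $1/2$ once quality accounts for 66% of the optimum. It tends to $1-1/e-\varepsilon$ as this share tends to one.

## 5 Discussions and Future Work

We have not obtained quality $1-1/e-\varepsilon$ together with half of the minimum distance. Rows (4) and (5) of Table 1 are therefore incomparable on the pair $(g,h_{min})$, and Corollary 1 uses both.

The quarter is a limit of our rounding scheme. At a third of the target distance, the analogue of (3) constrains only sets of hop diameter at most three. In a tree of maximum degree three, such sets have at most six vertices, so uniform weights up to $1/6$ are feasible. Shearer's threshold for these trees is $4/27<1/6$ (Shearer 1985), so the distribution in Theorem 1(a) need not exist. This does not rule out other algorithms.

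Our results are theoretical. Algorithm 2 is exhaustive for small $k$, and its enumeration makes it far slower than beam search. A running time polynomial in $1/\varepsilon$ and an empirical study of Algorithm 1 are natural next steps.

## 6 Conclusion

We studied plan selection with metric distances and monotone submodular quality. A two-hop condition places the fractional selection within Shearer's criterion, where conflicts can be removed without losing expected quality. For every fixed $\varepsilon$, this gives a randomized polynomial-time algorithm whose factors on quality and on the sum of distances are optimal up to $\varepsilon$, and which also keeps a quarter of the minimum distance.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Say that a plan $s$ *blocks* $o$ if $s=o$ or $d(s,o)<r$. The triangle inequality gives the following fact, which we use again later:

> (B) If $r\le h_{min}(O)/2$, then each plan blocks at most one member of $O$.

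Let $s_i$ be the $i$th selected plan and let $S_i=\{s_1,\dots,s_i\}$. By (B), $S_{i-1}$ blocks at most $i-1$ members of $O$, so the search completes $k$ steps.

Order $O$ as $o_1,\dots,o_k$ by the step at which each member is first blocked, with unblocked members last. Then $o_i$ is eligible at step $i$, so
$$g(o_i\mid S)\le g(o_i\mid S_{i-1})\le g(s_i\mid S_{i-1}).$$
Hence $g(O)\le g(S)+\sum_ig(o_i\mid S)\le2g(S)$. If $g=g_{sum}$, eligibility gives $c(s_i)\ge c(o_i)$ for all $i$, which proves the last claim. ∎

### A.2 Proof of Lemma 1

We use induction on $|U|$. The case $U=\emptyset$ is immediate, so assume both claims for all proper subsets of a non-empty $U$. By (1) and positivity, $Z(X')\le Z(X)$ whenever $X\subseteq X'\subsetneq U$.

The inequality is trivial for $A=\emptyset$. Let $A\neq\emptyset$ and $U_0=U\setminus A$. Add the vertices of $A$ to $U_0$ one at a time. By (1) and the monotonicity just noted,
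$$Z(U)\ge Z(U_0)-\sum_{w\in A}y_wZ(U_0\setminus N[w]).\tag{6}$$

For $u\in U_0$, put $a(u)=y(A\cap N[u])$. We claim that every $w\in A$ with $y_w>0$ satisfies
$$\frac{Z(U_0\setminus N[w])}{Z(U_0)}\le1+\sum_{u\in U_0\cap N[w]}\frac{y_u}{a(u)}.\tag{7}$$

To prove this, list $U_0\cap N[w]$ as $u_1,\dots,u_p$ so that the numbers $a_i=a(u_i)$ are non-increasing. They are all at least $y_w>0$. Write
$$y_i=y_{u_i},\qquad s_i=y_1+\dots+y_i,\qquad U_i=U_0\setminus\{u_1,\dots,u_i\}.$$

The set $N^2[u_i]$ contains $A\cap N[u_i]$. It also contains $u_1,\dots,u_i$, because these vertices are all adjacent to $w$. These two sets are disjoint from each other and from $U_i$. Since $y(N^2[u_i])<1$, we get
$$1-y(U_i\cap N^2[u_i])\ge a_i+s_i .$$
The induction hypothesis for $U_i$ and its subset $U_i\cap N[u_i]$ now gives
$$Z(U_i)\ge(a_i+s_i)\,Z(U_i\setminus N[u_i]).$$
By (1),
$$Z(U_{i-1})=Z(U_i)-y_iZ(U_i\setminus N[u_i])\ge Z(U_i)\,\frac{a_i+s_{i-1}}{a_i+s_i}.$$
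Multiplying over $i$ yields
$$\frac{Z(U_p)}{Z(U_0)}\le\prod_{i=1}^p\Bigl(1+\frac{y_i}{a_i+s_{i-1}}\Bigr).$$

Let $t_i=1+\sum_{j\le i}y_j/a_j$. Since $a_j\ge a_i$ for $j<i$, we have $t_{i-1}\le(a_i+s_{i-1})/a_i$. Therefore
$$t_{i-1}\Bigl(1+\frac{y_i}{a_i+s_{i-1}}\Bigr)\le t_{i-1}+\frac{y_i}{a_i}=t_i .$$
The product is thus at most $t_p$, which proves (7).

Substitute (7) into (6) and exchange the order of summation. A vertex $u\in U_0$ with $a(u)>0$ contributes $(y_u/a(u))\sum_{w\in A\cap N[u]}y_w=y_u$. Hence
$$\frac{Z(U)}{Z(U_0)}\ge1-y(A)-y(U_0\cap N[A])=1-y(U\cap N[A]).$$
Taking $A$ to be a single vertex makes the right side positive, so $Z(U)>0$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Give a heap $\omega$ the weight $y^\omega$, the product of the weights of its letters with multiplicity. Let $|\omega|$ be its length.

For an independent set $I$, appending the letters of $I$ is a bijection from all heaps onto the heaps whose top contains $I$. Its inverse deletes the last occurrence of each letter of $I$. The bijection multiplies weights by $y^I$.

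Let $W(\lambda)=\sum_\omega\lambda^{|\omega|}y^\omega$, and let $Z_\lambda$ be the polynomial $Z(V)$ evaluated at the weights $\lambda y$. The sum $\sum_{I\subseteq\mathrm{top}(\omega)}(-1)^{|I|}$ is one for the empty heap and zero for every other heap. The bijection therefore gives $Z_\lambda W(\lambda)=1$ as formal power series.

By Lemma 1, $Z_\lambda>0$ on $[0,1]$. Since $W$ has non-negative coefficients, Pringsheim's theorem says that its radius of convergence, if finite, is a singularity of $W$, and hence a zero of $Z_\lambda$. The radius thus exceeds one.

We may therefore draw a heap $\omega^*$ with probability $y^{\omega^*}/W(1)$. Set $R=\mathrm{top}(\omega^*)$. The bijection gives $\Pr[I\subseteq R]=y^I$.

For later use, Lemma 1 with $A=N[v]$ gives $Z(V)\ge\delta Z(V\setminus N[v])$. Consequently,
$$\mathbb E|\omega^*|=\frac{W'(1)}{W(1)}=\sum_vy_v\frac{Z(V\setminus N[v])}{Z(V)}\le\frac{y(V)}{\delta}.\tag{8}$$

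**Part (b).** Let $y_v>0$. Conditioned on $v\in R$, the set $R\setminus\{v\}$ has the same distribution as the unconditioned set $R\setminus N[v]$. Indeed, each contains a set $I$ with probability $y^I$ if $I$ is independent and disjoint from $N[v]$, and with probability zero otherwise. These probabilities determine a distribution by inclusion–exclusion.

Write $V=\{v_1,\dots,v_s\}$. Let $\tilde R$ be independent of $R$ and contain each $v$ independently with probability $y_v$. Let $R_i$ agree with $R$ on $v_1,\dots,v_i$ and with $\tilde R$ on the other vertices. For $v=v_i$ and $X=R_i\setminus\{v\}$,
$$\mathbb E\phi(R_i)-\mathbb E\phi(R_{i-1})=y_v\bigl(\mathbb E[\phi(v\mid X)\mid v\in R]-\mathbb E[\phi(v\mid X)]\bigr),$$
where the right side is read as zero if $y_v=0$.

By the previous paragraph, the conditioned $X$ can be coupled to be a subset of the unconditioned $X$. Submodularity makes the difference non-negative. Summing over $i$ gives $\mathbb E\phi(R)\ge\mathbb E\phi(\tilde R)=F(y)$.

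**Part (c).** A step of Algorithm 1 moves from the heap $\omega$ to $\omega v$ with probability $y_v/(2|V|)$, and back with probability $1/(2|V|)$. By detailed balance, the distribution of $\omega^*$ is stationary.

Run two copies of the process with the same random choices. One starts from the empty word and has state $\omega_t$. The other starts from a word $\sigma_0$ representing $\omega^*$.

We claim that the second copy always has the form $\sigma_t\omega_t$, where $\sigma_t$ is a subword of $\sigma_0$. Appending a letter preserves this form. Consider an attempt to delete $v$.

- If $\omega_t$ contains a letter of $N[v]$, the last such letter determines the outcome, which is the same in both copies.
- Otherwise the first copy is unchanged, and the second can only lose a letter of $\sigma_t$.

The two tops differ only if some letter of $\mathrm{top}(\sigma_t\omega_t)$ has its last occurrence in $\sigma_t$. In that event, the next step shortens $\sigma_t$ with probability at least $1/(2|V|)$. There can be at most $|\sigma_0|$ shortenings, so (8) gives
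$$\sum_{t\ge0}\Pr[\mathrm{top}(\omega_t)\ne\mathrm{top}(\sigma_t\omega_t)]\le2|V|\,\mathbb E|\sigma_0|\le\frac{2|V|\,y(V)}{\delta}.$$
At a uniform time in $\{0,\dots,M-1\}$, the tops therefore differ with probability at most $\delta$. The top of the stationary copy is distributed as $R$. ∎

### A.4 Two Auxiliary Lemmas

Lemma 2 is the continuous greedy method of Calinescu et al. (2011). We include the proof because $K$ need not be a polytope.

**Lemma 2.** *Let $K\subseteq[0,1]^V$ be non-empty and convex, with $x(V)\le k$ for all $x\in K$. Suppose that a point of $K$ maximizing a linear function up to any given additive error can be found in polynomial time. Let $\phi:2^V\to[0,\Gamma]$ be monotone and submodular. A randomized polynomial-time algorithm returns $x\in K$ with the following guarantee. If some set $O'$ has $\mathbf 1_{O'}\in K$ and $\phi(O')=\Gamma$, then $F(x)\ge(1-1/e)(1-\delta)\Gamma$ with probability at least $1/2$.*

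*Proof.* If $\Gamma=0$, return any point of $K$. Otherwise, start from $x=0$ and take $L=\lceil4k/\delta\rceil$ steps.

In each step, let $X$ be the independent rounding of $x$ and let $w_v=\mathbb E\phi(v\mid X)$. Estimate each $w_v$ by sampling. By Hoeffding's inequality, polynomially many samples make all estimates in all steps accurate to $\delta\Gamma/(4k)$ with probability at least $1/2$. Choose $b\in K$ that maximizes the estimated linear function up to $\delta\Gamma/4$, and add $b/L$ to $x$. The final $x$ is an average of points of $K$, so it lies in $K$.

Suppose the estimates are accurate. Submodularity and monotonicity give $w(O')\ge\Gamma-F(x)$, so
$$w\cdot b\ge\Gamma-F(x)-3\delta\Gamma/4 .$$

Let $X'$ be an independent rounding of $b/L$, drawn independently of $X$. Then $X\cup X'$ has independent coordinates with marginals at most $x+b/L$. Also, $\Pr[X'=\{v\}]\ge(1-k/L)b_v/L$. By monotonicity,
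$$F(x+b/L)-F(x)\ge\frac{(1-\delta/4)\,w\cdot b}{L}\ge\frac{(1-\delta)\Gamma-F(x)}{L}.$$
Iterating $L$ times and using $(1-1/L)^L\le1/e$ proves the claim. ∎

**Lemma 3.** *Let $R$ be as in Theorem 1, and let $\xi_v$ be the indicator of $v\in R$. Let $Y=\sum_{|I|\le2}a_I\xi^I$ have non-negative coefficients, at most $A_1$ on singletons and at most $A_2$ on pairs. Put $A=A_1+(y(V)+1)A_2$. If $\mu=\mathbb EY>0$, then*
$$\Pr[\,|Y-\mu|>\delta\mu\,]\le\frac{2A}{\delta^2\mu}.$$

*Proof.* The expectation $\mathbb E\xi^{I\cup J}$ is $y^{I\cup J}$ if $I\cup J$ is independent, and zero otherwise. Hence $\mathrm{Cov}(\xi^I,\xi^J)\le0$ for disjoint $I,J$. For intersecting $I,J$, the covariance is at most $\mathbb E\xi^{I\cup J}\le y^{J\setminus I}\,\mathbb E\xi^I$.

For fixed $I$ and $v\in I$, we have $\sum_{J\ni v}a_Jy^{J\setminus I}\le A$. Since $|I|\le2$,
$$\mathrm{Var}\,Y\le2A\sum_Ia_I\,\mathbb E\xi^I=2A\mu .$$
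Chebyshev's inequality completes the proof. ∎

### A.5 Proof of Theorem 2

For $k\le3q$, the list contains $O$ itself and has at most $n^{3q}$ members. Assume $k>3q$, so that $q<k'<k$. Note that $\delta\le1/20$.

**Running time.** If $\theta=1/2$, then $K$ is a polytope and linear optimization over it is a linear program.

If $\theta=1$, then $Q$ is concave on the hyperplane $x(V)=k'$, so $K$ is convex. To maximize $w\cdot x$, we use binary search on a level $t$. At each level, we maximize $Q$ over $x\in[0,1]^V$ subject to (3) and $w\cdot x\ge t$, and compare the result with $\Gamma_h$. This is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980).

Each trial therefore takes polynomial time, and there are $n^{O(q)}$ trials.

**Feasibility.** Fix $O$ and a correct guess, and let $O'=O\setminus T$. By the choice of $T$, every $o\in O'$ satisfies
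$$c(o)\le\frac{g_{sum}(O)}{q}\le\frac{2\Gamma_c}{q},\qquad d(o,T)\le d(o,O)\le\frac{2h_{sum}(O)}{q}\le\frac{4\Gamma_h}{q}.$$
The triangle inequality gives $k\,d(o,z)\le d(o,O)+d(z,O)\le8\Gamma_h/q$. The conditions involving $r$ and $\tau$ hold by definition, so $O'\subseteq V$.

If $r>0$, any two vertices of $N^2[v]$ are at distance less than $4r=h_{min}(O)$. If $r=0$, then $N^2[v]=\{v\}$. In both cases $N^2[v]$ contains at most one member of $O'$, and $\mathbf 1_{O'}$ satisfies (3).

It satisfies (4) because $Q(\mathbf 1_{O'})=h_{sum}(O)$. It satisfies (5) because $h_{sum}(O')\le(k'-1)\,d(u,O')$ for every $u$, by the triangle inequality. Thus $\mathbf 1_{O'}\in K$, and $\phi(O')=\Gamma_g$.

Every $x\in K$ satisfies
$$Q(x)\ge\theta\Gamma_h.\tag{9}$$
For $\theta=1$, this is (4). For $\theta=1/2$, averaging (5) with weights $x_u/k'$ gives $\ell(x)+\sum_{u,v}x_ux_vd(u,v)\ge\Gamma_h$, and the left side is at most $2Q(x)$.

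**Expected quality.** Consider one trial, and condition on the success of Lemma 2. The vector $y=(1-\delta)x$ satisfies the hypothesis of Theorem 1. Let $R$ be the random set of that theorem.

The function $\lambda\mapsto F(\lambda x)$ is concave by submodularity, and $F(0)\ge0$. Therefore
$$\mathbb E\phi(R)\ge F(y)\ge(1-\delta)F(x)\ge(1-1/e-2\delta)\Gamma_g.\tag{10}$$

**Concentration.** Call an independent set $X\subseteq V$ *good* if
$$|X|\le k',\qquad g_{sum}(T\cup X)\ge(1-2\delta)\Gamma_c,\qquad h_{sum}(T\cup X)\ge(\theta-4\delta)\Gamma_h .$$
We show by Lemma 3 that $R$ violates each condition with probability at most $\delta$. The last two conditions are trivial if the corresponding estimate is zero, so we assume that it is positive.

1. For $Y=|R|$, we have $\mu=(1-\delta)k'\ge q/2$ and $A=1$. A violation requires $Y>(1+\delta)\mu$, which has probability at most $4/(\delta^2q)\le\delta$.

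2. For $Y=g_{sum}(T\cup R)$, we have $\mu\ge(1-\delta)\Gamma_c\ge\Gamma_c/2$ by (3), and $A=2\Gamma_c/q$ by (2). A violation requires $Y<(1-\delta)\mu$, which has probability at most $8/(\delta^2q)\le\delta$.

3. Let $Y=h_{sum}(T\cup R)$. By (2), all distances within $V$ are at most $\Delta=16\Gamma_h/(qk)$. Theorem 1(a), inequality (9) and $y(N[u])\le1$ give
$$\mu=Q(y)-\sum_{\{u,v\}\in E}y_uy_vd(u,v)\ge(1-\delta)^2\theta\Gamma_h-\frac{k\Delta}{2}\ge(\theta-3\delta)\Gamma_h\ge\frac{\Gamma_h}{4}.$$
Since $y(V)+1\le k$, we have $A\le4\Gamma_h/q+k\Delta=20\Gamma_h/q$. A violation requires $Y<(1-\delta)\mu$, which has probability at most $160/(\delta^2q)\le\delta$.

Let $\hat R$ be the output of Algorithm 1. By Theorem 1(c), $\hat R$ is good with probability at least $1-4\delta$. Since $0\le\phi\le\Gamma_g$, Theorem 1(c) and (10) also give
$$\mathbb E\bigl[\phi(\hat R)\,\mathbf 1[\hat R\text{ is good}]\bigr]\ge(1-1/e-6\delta)\Gamma_g .$$

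Let $p$ be the probability that $\hat R$ is good and $\phi(\hat R)\ge(1-1/e-7\delta)\Gamma_g$. The left side above is at most $(1-1/e-7\delta+p)\Gamma_g$, so $p\ge\delta$ when $\Gamma_g>0$. If $\Gamma_g=0$, then $p\ge1-4\delta\ge\delta$. Accounting for Lemma 2, each trial produces such a set with probability at least $\delta/2$.

**Completion.** In a successful trial, $T\cup\hat R$ has at most $k$ plans. Their scores are at least $\tau$, and their pairwise distances are at least $r$.

While $|S|<k$, fact (B) shows that some member of $O$ is unblocked. That member has score at least $\tau$, so a plan can be added. The final set thus has exactly $k$ plans, with $h_{min}(S)\ge h_{min}(O)/4$ and $g_{min}(S)\ge g_{min}(O)$.

Adding plans does not decrease $g$, $g_{sum}$ or $h_{sum}$. Each estimate $\Gamma$ is at least $1-\delta$ times the value it estimates. Hence
$$g(S)\ge(1-1/e-8\delta)g(O),\qquad g_{sum}(S)\ge(1-3\delta)g_{sum}(O),\qquad h_{sum}(S)\ge(\theta-5\delta)h_{sum}(O).$$
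Since $\delta=\varepsilon/10$, these imply the stated bounds.

All trials for this guess fail with probability at most $n^{-(k+1)}$. A union bound over the at most $n^k$ sets $O$ completes the proof. ∎

### A.6 Proof of Corollary 1

In each part, the second term of the maximum is a non-negative combination of two inequalities in Theorem 2. The first term follows from the $1/2$-approximation of Borodin et al. (2017) in part (a), and from Proposition 1 in part (b). ∎
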